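# An Elementary Proof that Residual Links Improve the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riedi, Balestriero and Baraniuk bounded the condition number of a matrix perturbed by the identity. They deduced that a skip connection improves the conditioning of a wide, randomly initialized network layer with probability tending to one. Their argument relies on two limit theorems of random matrix theory, a Tracy–Widom law and Edelman's law. We give a short, self-contained proof that replaces each limit theorem by one test vector and one application of Markov's inequality. The proof covers the full range of weight scales, treats Gaussian and uniform weights together, and gives an explicit probability at every width for all sign patterns at once. The same steps remove the non-degeneracy hypothesis from their bound on the growth of singular values and strengthen their bounds for ReLU activations.

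**Keywords:** Deep Learning, Skip Connections, Condition Number, Singular Values, Random Matrices

## 1 Introduction

Deep networks with skip connections (ResNets) tend to be easier to train than those without them (ConvNets). Riedi, Balestriero and Baraniuk [7] explain this through the local shape of the squared-error loss. Related comparisons have since been made for kernel matrices [2] and Gauss–Newton matrices [10].

We recall the setting of [7]. The activation $\phi(t)=\max(t,\eta t)$ acts locally as a diagonal matrix with entries $1$ or $\eta$. The choice $\eta=-1$ gives the absolute value, and $\eta=0$ gives the ReLU. As a function of the weights $W$ of one layer with input $z$, the network output is locally

$$
\widehat y=(M_o+\rho\,\mathrm{Id})\,DWz+B,\qquad M_o=D_pW_p\cdots D_1W_1 .
$$

Here $D$ and the $D_k$ are activation matrices, the $W_k$ are the weights of the later layers, and $B$ is constant. A ConvNet has $\rho=0$ and a ResNet has $\rho=1$. The two are compared through the condition number $\kappa$ of $(M_o+\rho\,\mathrm{Id})D$.

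The main result of [7] comes in two stages. The first is a deterministic bound on $\kappa(M_o+\mathrm{Id})$ [7, Theorem 22]. The second, "Residual Links Improve Condition Number" [7, Lemma 41 and Theorem 42], concerns absolute value activations and an $n\times n$ matrix $W_1$ with iid entries of standard deviation $1/(r\sqrt{8n})$. It states that for every $r>1$, with probability tending to one,

$$
\kappa\big((D_1W_1+\mathrm{Id})D\big)\;\le\;\frac{1+s_1(W_1)}{1-s_1(W_1)}\;\le\;\kappa(D_1W_1D). \tag{1}
$$

We prove both stages in full, as Theorems 1 and 6.

The deterministic stage rests on expanding a square, as in [7, Lemma 21], for which the authors thank M. Wasem. That stage was already short, and we only trade Weyl's inequality for the triangle inequality. We also observe that the same expansion controls every singular value. This gives the growth bound [7, Theorem 16] without the Hellmann–Feynman theorem or discriminants, and without assuming that the singular values are simple.

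The difficulty in (1) is probabilistic: one must show that $s_1(W_1)$ stays below $1$ and that $\kappa(W_1)$ is large. In [7] these facts come from the Tracy–Widom limit for the largest singular value [6] and from Edelman's limit law for the condition number [5], both for Gaussian entries. One could instead cite Gaussian comparison and concentration [4] or the trace method [9] for the first fact, and the Littlewood–Offord estimates of Rudelson and Vershynin [8] for the second. Each is a substantial theorem in its own right. A norm bound $O(\sqrt n)$ for unit-variance entries does not suffice, since covering every $r>1$ requires a constant of at most $\sqrt8$.

We obtain each fact by applying the matrix to a single vector. For the norm, the vector is an independent Gaussian. This is the matrix case of the moment method that Dartois and McKenna [3] developed for random tensors, and one moment of order $2n$ already gives a constant below $\sqrt 8$. For the condition number, the vector is the normal to all rows but one, a standard device that is also the starting point of [8]. Neither device is new. Our contribution is to show that their crudest forms, proved below in a few lines each, give (1) at full strength.

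Section 2 fixes notation. Section 3 treats the addition of the identity, and Section 4 treats the activations. Section 5 proves the two probabilistic estimates and the main theorem. Section 6 concludes.

## 2 Background

**Singular values.** All matrices are real and $n\times n$, and $\|u\|$ is the Euclidean norm. The singular values of $A$ are $s_1(A)\ge\dots\ge s_n(A)$. The extreme ones are the maximum and minimum of $\|Au\|$ over unit vectors $u$. For each $i$ there are unit singular vectors with $Au_i=s_iv_i$ and $A^Tv_i=s_iu_i$.

**Condition number.** As in [7], for $A\neq0$ we let $\kappa(A)$ be the ratio of $s_1(A)$ to the smallest *non-zero* singular value.

**Symmetrization.** We write $\underline\tau$ and $\overline\tau$ for the minimum and maximum of $u^T(M_o^T+M_o)u=2u^TM_ou$ over unit vectors. These are the extreme eigenvalues of $M_o^T+M_o$.

**Activation matrices.** The set of diagonal matrices with diagonal entries in $\{1,\eta\}$ is denoted by $\mathcal D(\eta)$.

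**Gaussian moments.** For a standard Gaussian vector $g\in\mathbb R^n$ and a fixed unit vector $u$, the normal and chi-square moments are

$$
E\,(u^Tg)^{2k}=(2k-1)!!=1\cdot3\cdots(2k-1),\qquad E\,\|g\|^{2k}=n(n+2)\cdots(n+2k-2).
$$

## 3 Perturbation by a Multiple of the Identity

Both results of this section come from the following identity, valid for unit vectors $u$:

$$
\|(M_o+\rho\,\mathrm{Id})u\|^2=\|M_ou\|^2+\rho\,u^T(M_o^T+M_o)u+\rho^2 . \tag{2}
$$

**Theorem 1 (Condition Number; [7, Theorem 22]).** *Let $M_o$ be any square matrix, and write $s_i=s_i(M_o)$. If $s_1<1$, then*

$$
\kappa(M_o+\mathrm{Id})\le\frac{\sqrt{1+\overline\tau+s_1^2}}{1-s_1}\le\frac{1+s_1}{1-s_1}. \tag{3}
$$

*If $\underline\tau>-1$, then*

$$
\kappa(M_o+\mathrm{Id})\le\sqrt{\frac{1+\overline\tau+s_1^2}{1+\underline\tau+s_n^2}}\le\frac{1+s_1}{\sqrt{1+\underline\tau}}. \tag{4}
$$

*In either case $M_o+\mathrm{Id}$ is invertible.*

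*Proof.* Let $u$ be a unit vector. From (2) and $\overline\tau\le2s_1$ we get

$$
1+\underline\tau+s_n^2\;\le\;\|M_ou+u\|^2\;\le\;1+\overline\tau+s_1^2\;\le\;(1+s_1)^2 .
$$

The triangle inequality also gives $\|M_ou+u\|\ge1-s_1$. Each hypothesis makes the corresponding lower bound on $\|M_ou+u\|$ positive. Dividing the upper bounds by it yields (3) and (4). ∎

The outer bound in (3) is classical; see [1, Theorem 2] for another use of it in residual blocks. The next result is not needed for (1). It is [7, Theorem 16] without the assumption of simple singular values.

**Theorem 2 (Growth of Singular Values).** *For every square matrix $M_o$, every $\rho\ge0$ and every $i$,*

$$
\rho\underline\tau+\rho^2\;\le\; s_i(M_o+\rho\,\mathrm{Id})^2-s_i(M_o)^2\;\le\;\rho\overline\tau+\rho^2 .
$$

*Proof.* We argue as in the usual proof of Weyl's monotonicity principle. By (2), the difference $\|(M_o+\rho\,\mathrm{Id})u\|^2-\|M_ou\|^2$ lies between the two stated constants for every unit vector $u$. These bounds pass through the Courant–Fischer formula

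$$
s_i(A)^2=\max_{\dim V=i}\ \min_{u\in V,\ \|u\|=1}\|Au\|^2 . \qquad ∎
$$

## 4 Effect of the Activation on the Condition Number

**Lemma 3 (Absolute Value and ReLU).**

*(i) If $D\in\mathcal D(-1)$, then $A$, $AD$ and $DA$ have the same singular values.*

*(ii) If $A$ is invertible and $0\ne D\in\mathcal D(0)$, then $\kappa(AD)\le\kappa(A)$.*

*Proof.* Part (i) holds because $D$ is orthogonal. For (ii), let $u$ be a unit right singular vector of $AD$ with singular value $s\neq0$. Then $u$ lies in the range of $(AD)^T=DA^T$, so $Du=u$. Hence $s=\|ADu\|=\|Au\|$ lies between $s_n(A)$ and $s_1(A)$. ∎

Together with (3), this shows that for every non-zero $D$ in $\mathcal D(-1)$ or $\mathcal D(0)$,

$$
s_1(M_o)<1\quad\Longrightarrow\quad\kappa\big((M_o+\mathrm{Id})D\big)\le\frac{1+s_1(M_o)}{1-s_1(M_o)} . \tag{5}
$$

## 5 Small Weights Make a Residual Layer Well Conditioned

### 5.1 Deterministic weights

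Suppose that all entries of $W_1,\dots,W_p$ are at most $c<1/n$ in absolute value. The Frobenius norm gives $s_1(W_k)\le cn$, and so $s_1(M_o)\le cn$. By (5), for absolute value and ReLU activations alike,

$$
\kappa\big((M_o+\mathrm{Id})D\big)\le\frac{1+cn}{1-cn}.
$$

This gives [7, Theorem 30]. It also implies the three ReLU bounds of [7, Theorem 31], which have the same numerator and denominators at most $1-cn$.

### 5.2 Two estimates for random weights

We use the random model of [7]. Let $n\ge2$, and let $K$ have iid entries that are either standard Gaussian or uniform on $[-\sqrt3,\sqrt3]$. Fix $r>1$ and set

$$
W_1=\frac{K}{r\sqrt{8n}} . \tag{6}
$$

**Lemma 4 (The Norm Is Small).** *We have $E\,s_1(K)^{2n}\le(2en)^n$. Consequently, for every $t>0$,*

$$
P\big[s_1(W_1)\ge t/r\big]\le\Big(\frac{e}{4t^2}\Big)^{n}.
$$

*Proof.* Let $g$ be a standard Gaussian vector independent of $K$, and let $u_1,v_1$ be top singular vectors of $K$. Then $\|Kg\|\ge|v_1^TKg|=s_1(K)\,|u_1^Tg|$. Raising this to the power $2n$ and averaging, first over $g$ and then over $K$, we find

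$$
(2n-1)!!\;E\,s_1(K)^{2n}\le E\,\|Kg\|^{2n}. \tag{7}
$$

Suppose that $K$ is Gaussian. Given $g$, the vector $Kg$ is distributed as $\|g\|$ times a standard Gaussian vector. The inequality of arithmetic and geometric means then gives

$$
E\,\|Kg\|^{2n}=\big(E\,\|g\|^{2n}\big)^2=\big(n(n+2)\cdots(3n-2)\big)^2\le(2n)^{2n}. \tag{8}
$$

For uniform entries, $E\,\|Kg\|^{2n}$ is no larger. Indeed, $\|Kg\|^{2n}$ is a polynomial with non-negative coefficients in the independent, symmetric entries of $K$ and $g$. Only even moments contribute to its mean, and the uniform moment $3^k/(2k+1)$ is at most the Gaussian moment $(2k-1)!!$, because $3^k\le 3\cdot5\cdots(2k+1)$.

Concavity of the logarithm on each interval $[2k-2,2k]$ shows that

$$
\log\,(2n-1)!!=\sum_{k=1}^n\log(2k-1)\ge\frac12\int_0^{2n}\log x\,dx=n\log\frac{2n}{e}.
$$

Hence (7) and (8) give $E\,s_1(K)^{2n}\le(2en)^n$. Finally, $s_1(W_1)\ge t/r$ means $s_1(K)^{2n}\ge(8nt^2)^n$, and Markov's inequality applies. ∎

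For fixed $K$, inequality (7) is equivalent to the matrix case of [3, Lemma 2.2]. Domination by Gaussian moments is also how [3] treats non-Gaussian entries.

**Lemma 5 (The Condition Number Is Large).** *For every $t>0$,*

$$
P\big[\kappa(W_1)\le t\big]\le t^2/n .
$$

*Proof.* Since its entries have a joint density, $K$ is almost surely invertible, and then $\kappa(W_1)=s_1(K)/s_n(K)$. Let $a^T$ be the first row of $K$. Let $u$ be a unit vector orthogonal to the other rows and depending only on them, for instance their normalized cofactor vector. Then

$$
s_n(K)\le\|Ku\|=|a^Tu|\qquad\text{and}\qquad s_1(K)\ge\|a\| .
$$

The unit vector $b=a/\|a\|$ is independent of $u$. Its law is invariant under permutations and sign changes of the coordinates, so $E\,bb^T=\mathrm{Id}/n$. Therefore

$$
E\,\kappa(W_1)^{-2}\le E\,(b^Tu)^2=1/n ,
$$

and Markov's inequality completes the proof. ∎

### 5.3 Comparison of the two architectures

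**Theorem 6 (Residual Links Improve the Condition Number).** *Let $W_1$ be as in (6), and set $C=(r+1)/(r-1)$. For $D_1\in\mathcal D(-1)$, write $M_o=D_1W_1$.*

*(i) With probability at least $1-(e/4)^n-C^2/n$, we have for all $D_1\in\mathcal D(-1)$ simultaneously*

$$
\kappa(M_o)\;>\;C\;>\;\frac{1+s_1(M_o)}{1-s_1(M_o)}\;>\;0 .
$$

*(ii) For any realization with $\kappa(M_o)\ge(1+s_1(M_o))/(1-s_1(M_o))>0$, and in particular on the event in (i), we have for all $D\in\mathcal D(-1)$*

$$
\kappa(D_1W_1D)\;\ge\;\kappa\big((D_1W_1+\mathrm{Id})D\big).
$$

*Proof.* Apply Lemma 4 with $t=1$ and Lemma 5 with $t=C$. With the stated probability, both $s_1(W_1)<1/r$ and $\kappa(W_1)>C$ hold. Every $D_1W_1$ has the same singular values as $W_1$, and $C=(1+1/r)/(1-1/r)$. This proves (i).

In (ii), positivity of the fraction forces $s_1(M_o)<1$. The claim then follows from (5) and $\kappa(M_oD)=\kappa(M_o)$. ∎

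Since $e<4$, the probability in (i) tends to one for every $r>1$. Thus (i) contains [7, Lemma 41], and (ii) is [7, Theorem 42]. For $r=2$, the ResNet has condition number below $3$ and the ConvNet has condition number above $3$, except with probability at most $9/n+(e/4)^n$. The event used in the proof involves only $W_1$, so the sign patterns may depend on the weights and the data, as they do in an actual network.

**ReLU activations.** The upper bound for the ResNet needs no further argument when the activation is a ReLU.

**Corollary 7 (High Probability Bound, ReLU).** *Let $W_1$ be as in (6), and let $0<t<r$. With probability at least $1-(e/(4t^2))^n$, we have for all $D_1,D\in\mathcal D(0)$ with $D\ne0$*

$$
\kappa\big((D_1W_1+\mathrm{Id})D\big)\le\frac{1+t/r}{1-t/r}.
$$

*Proof.* Combine $s_1(D_1W_1)\le s_1(W_1)$ with Lemma 4 and (5). ∎

This implies both parts of [7, Theorem 39]. Each part assumes $r>\beta$ for a certain $\beta>6$ that grows with the number of inactive units. Each gives a bound of at least $2/(1-\beta/r)$ and allows a failure probability of at least $2e^{-2n}$. Corollary 7 with $t=3$ gives the smaller bound $(1+3/r)/(1-3/r)$, with failure probability at most $(e/36)^n<e^{-2n}$. With $t=1$, it shows that any fixed $r>1$ suffices for a bounded condition number, regardless of how many units are inactive.

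## 6 Conclusions

The comparison of ResNets with ConvNets in [7] follows from the expansion (2) and the two moment bounds

$$
E\,s_1(K)^{2n}\le(2en)^n\qquad\text{and}\qquad E\,\kappa(K)^{-2}\le 1/n .
$$

Neither bound is sharp. The first gives the constant $\sqrt{2e}$ for $s_1(K)/\sqrt n$, whose limit is $2$. The second shows that $\kappa(K)$ is at least of order $\sqrt n$, whereas its true order is $n$. Accordingly, we do not recover the exact limiting constants of the separate result [7, Theorem 38], which depend on the position of the spectral edge. The main theorem does not use those constants. It needs only that $\sqrt{2e}<\sqrt8$ and that $\kappa(K)$ tends to infinity in probability.

## References

[1] J. Baek. Numerical fragility in transformers: a layer-wise theory for risk estimation and selective stabilization. arXiv:2510.21770, 2025.

[2] D. Barzilai, A. Geifman, M. Galun and R. Basri. A kernel perspective of skip connections in convolutional networks. arXiv:2211.14810, 2022.

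[3] S. Dartois and B. McKenna. A moment-based approach to the injective norm of random tensors. arXiv:2603.01342, 2026.

[4] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland, 2001.

[5] A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* 9:543–560, 1988.

[6] I. M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29:295–327, 2001.

[7] R. H. Riedi, R. Balestriero and R. G. Baraniuk. Singular value perturbation and deep network optimization. arXiv:2203.03099, 2022.

[8] M. Rudelson and R. Vershynin. The least singular value of a random square matrix is $O(n^{-1/2})$. arXiv:0805.3407, 2008.

[9] Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* 78:509–521, 1988.

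[10] J. Zhao, S. P. Singh and A. Lucchi. Theoretical characterisation of the Gauss–Newton conditioning in neural networks. arXiv:2411.02139, 2024.
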